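# Synchronization of weakly coupled, weakly noisy FitzHugh–Nagumo neurons: A common input can rank finitely many non-isomorphic connected networks in any order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the synchronization ratio $S$ of FitzHugh–Nagumo neurons, driven by a common input and independent noises, depends on their network. Take a finite family of connected, pairwise non-isomorphic networks, and prescribe an arbitrary value of $S$ for each. We prove that, for any given accuracy and every sufficiently weak noise, one input bounded by an absolute constant produces all these values at a common time. This holds for *diffusive* couplings below an explicit strength, and for *sigmoid* couplings below an explicit strength when all neurons have the same coordination number. In this range no structural quantity orders networks independently of the input.

We also treat the weak-noise limit at a fixed input, for diffusive couplings below a second, non-explicit strength. There $S$ is determined by the average of a positive function over the Laplacian spectrum. Inputs of unrestricted amplitude approximate every such continuous, normalized function, uniformly in the network size.

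## 1. INTRODUCTION

Since small-world (SW) networks were introduced [1], many studies have asked which structural feature makes a network synchronize well. Shortcuts were found to help [2], and heterogeneity was found to hinder even when it shortens the average distance [3]. Statistical features do not determine the relevant Laplacian eigenvalues [4]. The usual answer is therefore the spectrum itself, which controls linear stability through the master stability function [5].

Hasegawa [6,7] examined the question for noisy FitzHugh–Nagumo (FN) neurons responding to a common input. For a single input spike, his mean-field calculations and simulations showed that rewiring lowers the synchronization for sigmoid couplings and slightly raises it for diffusive ones. He concluded that the structure alone does not decide the matter.

The purpose of this paper is to find out how much the structure does decide when the neuron and the coupling are both fixed. For finite families of connected networks, with weak couplings and weak noise, we prove that only one constraint holds for all inputs: isomorphic networks synchronize equally well. Every function of the isomorphism class with values in the range of $S$ is approximately a synchronization ratio (Theorem 1). For sigmoid couplings we assume a common coordination number. For sufficiently weak diffusive couplings, we also find the closure of the set of laws that occur in the Gaussian regime, uniformly in the network size (Theorem 2).

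The closest results known to us are of two kinds. The first concerns linear stability, which cannot distinguish cospectral networks. Duan, Chen and Huang [8] obtained $n$ disconnected stability regions by designing nodes of dimension $2(n-1)$, and unusual regions have been found numerically for periodic oscillators [9]. The second concerns the simultaneous control of many states, for suitably chosen or generic systems [10,11]. Here the system is a given two-variable neuron, and one scalar current acts identically on every site.

Our proofs borrow several ideas:

- The rank and recurrence arguments are those of Sussmann and Jurdjevic [12].
- Generating polynomials in a parameter by Lie brackets follows Li and Khaneja [13].
- Noise labels the sites, as random features do in graph neural networks [14].
- Neutral distributions of zeros come from Korevaar's work on polynomial approximation [15].

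Section 2 describes the model and states the theorems. Sections 3.1 and 3.2 prove them, with two control lemmas deferred to Appendix A. Section 4 gives the conclusion and discussion.

## 2. Networks of FN neurons

### 2.1 Adopted model

A network $\Gamma$ is a simple undirected graph with $N=N_\Gamma\ge2$ sites. Its adjacency matrix is $A=(c_{ij})$, and its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. Following [7], we consider

$$
\dot x_{1i}=F(x_{1i})-x_{2i}+I_i^{(c)}+I(t)+\xi_i(t),\qquad
\dot x_{2i}=b\,x_{1i}-d\,x_{2i}, \tag{1}
$$

with $F(x)=0.5\,x(x-0.1)(1-x)$, $b=0.015$, $d=0.003$ and zero initial values. The $\xi_i$ are Gaussian white noises with $\langle\xi_i(t)\xi_j(t')\rangle=\beta^2\delta_{ij}\delta(t-t')$. The diffusive and sigmoid couplings are, respectively,

$$
I_i^{(c)}=K\sum_jc_{ij}(x_{1j}-x_{1i}),\qquad
I_i^{(c)}=J\sum_jc_{ij}\,G(x_{1j}),
$$

where $G(x)=1/(1+e^{1-2x})$. Note that $0<G'\le1/2$.

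With $X=N^{-1}\sum_ix_{1i}$, the synchronization ratio of a given network is

$$
S=\frac{N\rho/\gamma-1}{N-1},\qquad
\rho=\big\langle(X-\langle X\rangle)^2\big\rangle,\qquad
\gamma=\frac1N\sum_i\big\langle(x_{1i}-\langle X\rangle)^2\big\rangle. \tag{2}
$$

Since $0\le\rho\le\gamma$, it lies in $[-1/(N-1),1]$.

For a family of networks we use one of two conditions.

**(D)** The coupling is diffusive, and $0<K\lambda_N\le0.14$ for every network.

**(S)** The coupling is sigmoid, every site of every network has $Z$ neighbors, and $0<|J|Z\le0.16$.

### 2.2 Equations of motion

We prescribe a smooth voltage *trace* $x(t)$ with $x(0)=0$, and derive the input from it. Let $\dot y=bx-dy$ and $y(0)=0$, and set

$$
I=\dot x-F(x)+y, \tag{3}
$$

subtracting $JZG(x)$ in case (S). Then $(x,y)$ is a synchronous noise-free solution on every network. We call a trace *admissible* if $-0.7<x<0.5$ and $|\dot x|<0.5$. In that case $|F(x)|<0.48$ and $|y|\le3.5$, so $|I|\le5$.

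Put $\omega=\sqrt b$, $u_i=x_{1i}-x$, $w_i=(x_{2i}-y)/\omega$ and $z=(u,w)$. With functions and powers of vectors taken entrywise, Eq. (1) becomes

$$
\dot u=F(x+u)-F(x)+H_x(u)-\omega w+\xi,\qquad \dot w=\omega u-d\,w, \tag{4}
$$

where $H_x(u)=-KLu$ or $H_x(u)=JA[G(x+u)-G(x)]$. On an eigenvector of $L$ with eigenvalue $\lambda$, the linearization at $z=0$ has the matrix

$$
\begin{pmatrix}\alpha_\lambda&-\omega\\ \omega&-d\end{pmatrix},\qquad
\alpha_\lambda=F'(x)-K\lambda\quad\text{or}\quad \alpha_\lambda=F'(x)+JG'(x)(Z-\lambda). \tag{5}
$$

The maximum of $F'$ is $a^*=91/600$, attained at $\bar x=11/30$. Expanding about $\bar x$ gives, for scalar $u$,

$$
u\,[F(x+u)-F(x)]\le a^*u^2-u^4/8 .
$$

Also $u\cdot H_x(u)\le0.08|u|^2$. The scalar product of $z$ with the drift in Eq. (4) is therefore at most $C-d|z|^2$. Itô's formula yields

$$
\langle|z(t)|^4\rangle\le C\qquad(\beta\le1), \tag{6}
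$$

where $C$ depends on $N$ but not on the time or the trace.

For diffusive couplings and a fixed input, $z/\beta$ converges to the solution of the linearized equation as $\beta\to0$. The same scalar product is at most $a^*|z|^2$, so the fourth moments of $z/\beta$ are bounded on finite time intervals, and the second moments converge. Let $\Phi^\kappa(T,s)$ be the propagator of Eq. (5) with $K\lambda=\kappa$, and define

$$
D(\kappa)=\int_0^T\Phi^\kappa_{11}(T,s)^2\,ds,\qquad \varphi(\kappa)=D(\kappa)/D(0).
$$

Then $\gamma/\beta^2\to N^{-1}\sum_iD(K\lambda_i)$ and $\rho/\beta^2\to D(0)/N$. Hence $S^0=\lim_{\beta\to0}S(T)$ obeys

$$
\frac1{1+(N-1)S^0}=\frac1N\sum_{i=1}^N\varphi(K\lambda_i). \tag{7}
$$

The function $\varphi$ is positive, continuous and independent of the network.

### 2.3 Summary of our results

**Theorem 1.** *Let $\mathcal F$ be a finite family of connected, pairwise non-isomorphic networks satisfying (D) or (S). Choose any $S^*_\Gamma\in[-1/(N_\Gamma-1),1]$ for each $\Gamma\in\mathcal F$, and any $\varepsilon>0$. There is $\beta_0>0$ with the following property. For every $0<\beta<\beta_0$ there are a time $T$ and a smooth input with $|I(t)|\le5$, common to all the networks, such that*

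$$
|S_\Gamma(T)-S^*_\Gamma|<\varepsilon\qquad\text{for all }\Gamma\in\mathcal F.
$$

For example, $\mathcal F$ may consist of all isomorphism classes of connected $N$-site networks with degrees at most $k$, if $0<K\le0.07/k$. Every ranking of these networks then occurs. The ratio $S$ can approximate an increasing or a decreasing function of the average distance. It can also be near $1$ and near $0$ on two networks with the same spectrum.

**Theorem 2.** *For diffusive couplings there is a constant $\kappa_1>0$, depending only on the neuron, such that the following hold for every $\varepsilon>0$. No bound on the input amplitude is imposed.*

*(a) Let $\varphi^*$ be positive and continuous on $[0,\kappa_1]$, with $\varphi^*(0)=1$. There are a smooth input and a time $T$ for which $|\log(\varphi/\varphi^*)|<\varepsilon$ on $[0,\kappa_1]$. Thus Eq. (7) holds with $\varphi^*$, up to a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$, for all networks of all sizes with $0<K\lambda_N\le\kappa_1$.*

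*(b) Let $\psi^*$ be continuous on $[0,\kappa_1]$. There is a smooth periodic input with a synchronous periodic noise-free solution for which the logarithm of the largest Floquet-multiplier modulus of the mode $\kappa$ is within $\varepsilon$ of $\psi^*(\kappa)$ on $[0,\kappa_1]$.*

Part (b) says that the master stability function, multiplied by the period, can approximate any continuous shape on this interval.

## 3. PROOFS OF THE RESULTS

### 3.1 Finite families of networks

The input in Theorem 1 works in three stages. It first amplifies the noise, which gives every neuron a different label. It then makes the network compute its isomorphism class from these labels and store the answer in the mean mode. Finally it amplifies the result and transfers it to the voltages.

#### Loops

Let $\Lambda$ be the finite set of all Laplacian eigenvalues of the networks in $\mathcal F$. A *loop* is an admissible piece of trace that equals $\bar x$ near both ends. Loops can be concatenated. We use the same letter for a loop and for the noise-free map $z\mapsto g(z)$ that it induces through Eq. (4). This map fixes $0$, and its linear part is a tuple $(M_\lambda)_{\lambda\in\Lambda}$ of $2\times2$ matrices with positive determinants.

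The next two lemmas are proved in Appendix A.

**Lemma 1.** *(i) For every compact $\mathcal B\subset SL_2(\mathbb R)^\Lambda$ there are numbers $\sigma_\lambda>0$ such that, for every $h\in\mathcal B$, the tuple $(\sigma_\lambda h_\lambda)$ is the linear part of a loop.*

*(ii) There are loops $g,g'$ and a number $c\ne0$ such that $g'(z)=g\big(z+c(u^2,0)\big)+O(|z|^3)$ on every network in $\mathcal F$.*

**Lemma 2.** *For any matrices $P_\lambda,P'_\lambda$ with positive determinants, some loop has the linear part $P_\lambda\,\mathrm{diag}(\chi_\lambda,1)\,P'_\lambda$ with $0<\chi_\lambda<1/2$.*

#### Realizable maps

Let $\mathcal W$ be the disjoint union of the spaces $\mathbb R^{N_\Gamma}$. Let $\mathcal K\subset\mathcal W$ be compact, and let $\Psi:\mathcal K\to\mathcal W$ be continuous and preserve each component. We call $\Psi$ *realizable* if, for every $\varepsilon>0$, there is $\eta>0$ such that for every sufficiently small $\delta>0$ some loop $g$ satisfies

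$$
\big|\delta^{-1}g(\delta z)-(0,\Psi(w))\big|<\varepsilon
\qquad\text{whenever } w\in\mathcal K,\ |z-(0,w)|<\eta. \tag{8}
$$

Compositions and uniform limits of realizable maps are realizable.

A polynomial vector field $V$ on $\mathcal W$ is *realizable* if, for every real $t$, its flow $e^{tV}$ is realizable on each compact set on which it exists up to time $t$. We put $[V,V']=(V\cdot\nabla)V'-(V'\cdot\nabla)V$. The classical product formulas are

$$
e^{t(V+V')}=\lim_n\big(e^{tV/n}e^{tV'/n}\big)^n,\qquad
e^{t[V,V']}=\lim_n\big(e^{-sV'}e^{-sV}e^{sV'}e^{sV}\big)^n,
$$

where $t>0$ and $s=\sqrt{t/n}$. They hold uniformly on compact sets on which the limiting flow exists. Hence the realizable fields form a Lie algebra.

**Lemma 3.** *For every $\phi:\Lambda\to\mathbb R$, both the map $w\mapsto\phi(L)w$ and the field $\phi(L)w$ are realizable. So is the field $w^2$.*

*Proof.* If $\phi$ has no zeros, Lemma 2 with $P_\lambda=\phi(\lambda)\,\mathrm{Id}$ and $P'_\lambda=\mathrm{Id}$ realizes the map. Other $\phi$ are limits of these. The flow of a linear field $\phi(L)w$ consists of such maps.

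Call a loop *neutral* if its linear part is $\mathrm{diag}(\chi_\lambda,1)$ with $0<\chi_\lambda<1/2$. Let $Q(w)$ be the $w$-component of its quadratic part at $u=0$. After rescaling by $\delta$, the loop acts on bounded sets as

$$
u\mapsto\chi(L)u+O(\delta),\qquad w\mapsto w+\delta Q(w)+O(\delta|u|+\delta^2).
$$

Iterate it $\lfloor t/\delta\rfloor$ times, starting within $\eta$ of $(0,w)$. Then $|u_j|\le2^{-j}\eta+O(\delta)$, and $w_j$ follows the Euler scheme of $Q$ with total perturbation $O(\delta)$. By Gronwall's inequality the final state is within $O(\eta+\delta)$ of $(0,e^{tQ}w)$. Conjugation by $w\mapsto-w$ gives negative times, because $Q$ is even. Thus $Q$ is realizable.

Let $g,g'$ be as in Lemma 1(ii), with common linear part $M$, and let $q(u,w)=(w,-u)$. Lemma 2 provides loops $h_1$ and $h_2$ with linear parts $q\,\mathrm{diag}(\chi_\lambda,1)$ and $\mathrm{diag}(\chi'_\lambda,1)\,q^{-1}M_\lambda^{-1}$. The loops $h_2gh_1$ and $h_2g'h_1$ are neutral, and their fields $Q$ differ by $c\,w^2$. ∎

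Write $w=m\mathbf 1+v$, where $m$ is the mean of the entries of $w$, and define

$$
p_k=\frac1N\sum_iv_i^k,\qquad e_{jk}=\frac1N\sum_{i,l}v_i^jL_{il}v_l^k .
$$

Here $p_0=1$, $p_1=0$ and $e_{0k}=e_{j0}=0$.

**Lemma 4.** *For any numbers $\tau_\Gamma$, the map*

$$
\Psi(w)=v+\tau_\Gamma\sqrt{p_2}\;\mathbf 1 \tag{9}
$$

*is realizable on every compact set of vectors with pairwise distinct entries.*

*Proof.* The networks are connected, so the map $m\mathbf 1+v\mapsto sm\mathbf 1+v$ has the form $\phi(L)$. Conjugating the field $w^2$ by it gives the realizable field

$$
sU+W+s^{-1}p_2\mathbf 1,\qquad U=m^2\mathbf 1+2mv,\qquad W=v^2-p_2\mathbf 1 .
$$

Since $s\ne0$ is arbitrary, $U$, $W$ and $p_2\mathbf 1$ are separately realizable.

Let $\mathcal P$ be the span of those homogeneous polynomials $p(v)$ of degree at least two for which $p\mathbf 1$ is realizable. Their coefficients may depend on the network. For two such polynomials $p,p'$ of degrees $n,n'$, Euler's identity gives

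$$
[p\mathbf 1,U]=2p\,\{v+(1-n)m\mathbf 1\},\qquad
\big[[p\mathbf 1,U],\,p'\mathbf 1\big]=2(n+n'-1)\,pp'\,\mathbf 1 .
$$

Therefore $\mathcal P$ is an algebra.

The fields $V=W$ and $V=Lw$ do not depend on $m$, so $[V,p\mathbf 1]=(V\cdot\nabla p)\mathbf 1$. Hence $\mathcal P$ is closed under differentiation along them. Direct calculation gives

$$
\begin{aligned}
W\cdot\nabla p_k&=k(p_{k+1}-p_2p_{k-1}),\\
(Lw)\cdot\nabla p_{j+1}&=(j+1)\,e_{j1},\\
W\cdot\nabla e_{jk}&=j(e_{j+1,k}-p_2e_{j-1,k})+k(e_{j,k+1}-p_2e_{j,k-1}).
\end{aligned}
$$

Starting from $p_2$, the first identity puts all $p_k$ with $k\ge2$ in $\mathcal P$. The second gives all $e_{j1}$. The third gives all $e_{jk}$, by induction on $k$.

Suppose that $(\Gamma,v)$ and $(\Gamma',v')$ each have distinct entries and that all elements of $\mathcal P$ agree on them. Equality of the $p_k$ means that their entries have the same empirical distribution. Hence $N=N'$, and $v=v'$ after relabeling. Equality of the $e_{jk}$ for $0\le j,k<N$ then gives $L=L'$, because the Vandermonde matrix $(v_i^j)$ is invertible. The two networks are isomorphic, so $\Gamma=\Gamma'$.

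Thus $\tau_\Gamma\sqrt{p_2}$ takes equal values at any two points that $\mathcal P$ fails to separate. Moreover $p_2>0$ on the compact set. By the Stone–Weierstrass theorem, $\tau_\Gamma\sqrt{p_2}$ is a uniform limit there of elements $p\in\mathcal P$. The projection $w\mapsto v$, followed by the time-one flow of $p\mathbf 1$, is the map $w\mapsto v+p(v)\mathbf 1$. These maps converge uniformly to $\Psi$. ∎

#### Amplification of the noise

By Lemma 2 we may fix a loop, the *amplifier*, with linear part $M=\mathrm{diag}(2\chi_\lambda,2)$. Let $\Xi$ be the time integral of the noise during this loop, a continuous path with supremum norm $\|\Xi\|$. Subtracting $\Xi$ from $u$ turns Eq. (4) into an ordinary differential equation. Near the origin the output is therefore

$$
Mz+\ell\,\Xi+O\big((|z|+\|\Xi\|)^2\big),
$$

with a bounded linear map $\ell$.

Let $z_j$ be the state after $j$ amplifiers. Suppose that $|z_0|\le\varrho$, that $\|\Xi_j\|\le(3/2)^j\varrho$ for all $j$, and that $2^n\varrho$ is below a small constant. We claim that

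$$
\Big|z_n-M^nz_0-\sum_{j<n}M^{n-1-j}\ell\,\Xi_j\Big|\le C(2^n\varrho)^2. \tag{10}
$$

The linear terms at step $j$ are bounded by $C_12^j\varrho$. If $|z_i|\le2C_12^i\varrho$ for $i<j$, the remainder at step $j$ is at most $C\sum_{i<j}2^{j-1-i}(2^i\varrho)^2\le C(2^j\varrho)^2$. This is below $C_12^j\varrho$, which closes the induction.

Start the trace with a fixed admissible ramp from $0$ to $\bar x$, and follow it by $n$ amplifiers. The state $z_0$ after the ramp, divided by $\beta$, converges to a Gaussian vector as $\beta\to0$. The bounds on $z_0$ and $\Xi_j$ hold with $\varrho=R\beta$ with probability arbitrarily close to one, if $R$ is large. Since $2^{-n}M^n\to\mathrm{diag}(0,1)$, Eq. (10) gives

$$
\frac{z_n}{2^n\beta}\longrightarrow(0,\zeta)\quad\text{in probability, as } n\to\infty \text{ and } 2^n\beta\to0 . \tag{11}
$$

Here $\zeta$ is a convergent sum of independent centered Gaussian vectors. It is nondegenerate. Indeed, in each mode the first amplifier contributes a variance proportional to $\int\Phi_{21}(t,s)^2ds$, where $\Phi$ is the mode propagator and $t$ the final time, and $\Phi_{21}(t,s)\sim\omega(t-s)$ as $s\to t$. In particular, the entries of $\zeta$ are almost surely distinct.

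#### Proof of Theorem 1

For the random vector $\Psi(\zeta)$ of Eq. (9), the quantities in Eq. (2) are

$$
\rho=\tau_\Gamma^2\,\mathrm{Var}\sqrt{p_2},\qquad \gamma=\rho+\langle p_2\rangle .
$$

The variance is positive, so $\rho/\gamma$ takes every value in $[0,1)$ as $\tau_\Gamma$ varies. Choose $\tau_\Gamma$ so that the ratio $S$ of $\Psi(\zeta)$ is within $\varepsilon/2$ of $S_\Gamma^*$. The ratio is unchanged by a common deterministic shift or scaling. It is therefore enough to make a multiple of $u(T)$ close to $\Psi(\zeta)$ in mean square.

We make the following choices in order.

1. Take a small $\delta_0>0$. Take a compact set $\mathcal K$ of vectors with distinct entries and norm at most $\delta_0^{-1/4}$ which, for each network, contains $\{t\zeta:1\le t\le2\}$ with probability at least $1-\delta_0^6$. Gaussian tails allow this.
2. Let $\eta$ be given by Eq. (8) for $\Psi$ on $\mathcal K$, with accuracy $\delta_0$.
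3. Take $\delta=2^{-n'}\delta_0$ so small that a loop $g$ as in Eq. (8) exists. Require also that the error in Eq. (11) be below $\eta/2$, with probability at least $1-\delta_0^6$, whenever $n$ is large and $2^n\beta<2\delta$.
4. For a given small $\beta$, choose $n$ with $t:=2^n\beta/\delta\in[1,2)$.

The trace consists of the ramp, $n$ amplifiers, the loop $g$, $n'$ further amplifiers, and the loop $h_1$ from the proof of Lemma 3. It is admissible, so $|I|\le5$.

First omit the noise after the first $n$ amplifiers. Outside an event of probability $2\delta_0^6$, the state after $g$ is $\delta[(0,t\Psi(\zeta))+O(\delta_0)]$, and $|\Psi(\zeta)|=O(\delta_0^{-1/4})$. Applying Eq. (10) with $\Xi_j=0$, and then $h_1$, we obtain

$$
\frac{u(T)}{t\delta_0}=\Psi(\zeta)+O(\delta_0^{1/2}). \tag{12}
$$

The implied constant is independent of $\delta_0$, $\delta$ and $\beta$.

The part of the trace after the first $n$ amplifiers does not depend on $\beta$, and on the event considered its starting state lies in a fixed compact set. For small $\beta$, restoring its noise changes $u(T)$ by less than $\delta_0^2$, except with probability $\delta_0^6$. Thus Eq. (12) holds outside an event $E$ of probability at most $3\delta_0^6$. By Eq. (6) and the Cauchy–Schwarz inequality,

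$$
\Big\langle\Big|\frac{u(T)}{t\delta_0}-\Psi(\zeta)\Big|^2\,\mathbb 1_E\Big\rangle\le C\delta_0^{-2}\,\delta_0^3 .
$$

The total mean-square error is $O(\delta_0)$. Taking $\delta_0$ small proves the theorem. ∎

### 3.2 Networks of arbitrary size

Theorem 2 concerns only the linear equation (5), but a continuum of modes $\kappa=K\lambda$ must now be controlled.

#### Strokes

The function $F'$ takes every value up to $a^*$. Keeping $F'(x)=-n^2$ for a time $1/n$ gives, as $n\to\infty$, the *reset* $\mathrm{diag}(0,1)$. Keeping it for a fixed time $t$ gives the *hold* $\mathrm{diag}(0,e^{-dt})$. Both limits are uniform for bounded $\kappa\ge0$.

Every propagator over a time $t$ has norm at most $e^{a^*t}$, so the noise entering during a reset vanishes in the limit. Smoothing a piecewise constant trace, and making it start at $0$, changes the propagators and $D$ arbitrarily little. We may therefore use finitely many ideal resets and holds.

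A *stroke* starts from $u=0$, keeps $F'(x)=\alpha$ for a time $t$, and ends with a reset. Solving Eq. (5), we find that it multiplies $w$ by

$$
\mu=e^{(\omega\sin\vartheta-d)t}\,\frac{\cos(\omega t\cos\vartheta+\vartheta)}{\cos\vartheta},
\qquad 2\omega\sin\vartheta=\alpha-\kappa+d, \tag{13}
$$

when $|\alpha-\kappa+d|<2\omega$. We use two kinds of strokes.

The *amplifying stroke* has $\alpha=a^*$, with $t$ chosen so that $\omega t\cos\vartheta=\pi$ at $\kappa=0$. Since $d<a^*<2\omega-d$, it has $|\mu|>1$ near $\kappa=0$.

The second kind has a pair of complex zeros near $\kappa=0$. For $\omega t>1$, the phase $\omega t\cos\vartheta+\vartheta$ has a nondegenerate maximum at $\sin\vartheta=1/(\omega t)$. The maximal value $\sqrt{\omega^2t^2-1}+\arcsin(1/\omega t)$ equals $3\pi/2$ at some $t_0>4/\omega$. At $t=t_0$, therefore, $\mu$ has a double zero at $\alpha-\kappa=2/t_0-d<a^*$, and $\partial_t\mu\ne0$ there. The Weierstrass preparation theorem gives, near this point,

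$$
\mu=E(\alpha-\kappa,t)\,\big[(\alpha-\kappa-a(t))^2+\Delta(t)\big],
$$

where $E$, $a$ and $\Delta$ are real-analytic, $E\ne0$, and $\Delta(t_0)=0\ne\Delta'(t_0)$. For small $R$ and $0\le\theta\le\pi$, choose $t$ and $\alpha$ by

$$
\Delta(t)=R^2\sin^2\theta,\qquad \alpha=a(t)+R\cos\theta .
$$

The bracket is then $|\kappa-Re^{i\theta}|^2$.

A *block* is this stroke followed by $\lceil C\log(1/R)\rceil$ amplifying strokes. Let $\psi_\theta(\kappa)$ be the logarithm of the modulus of its multiplier, and put $\kappa_1=R/2$. For a suitable fixed $C$ and all small $R$, we have $\psi_\theta\ge\log2$ on $[0,\kappa_1]$. The function $\psi_\theta$ is smooth in $\theta$. Cauchy's estimates on a fixed disc $|\kappa|\le R_0$ give

$$
\psi_\theta(\kappa)=\psi_\theta(0)+\sum_{j\ge1}\Big[-\frac2j\cos j\theta+r_j(\theta)\Big]\Big(\frac\kappa R\Big)^j,
\qquad |r_j|\le C'\log\frac1R\,\Big(\frac R{R_0}\Big)^j. \tag{14}
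$$

Fix $R$ so small that $\sum_jj\sup|r_j|\le1/3$. This fixes $\kappa_1$.

**Lemma 5.** *Finite sums of the functions $\psi_\theta$ are dense in $C[0,\kappa_1]$ modulo constants.*

*Proof.* The operator

$$
(\mathcal T\nu)(\theta)=\frac1\pi\sum_{j\ge1}j\cos j\theta\int_0^\pi\nu\,r_j
$$

has norm at most $1/3$ on $C[0,\pi]$. If $\nu=(1-\mathcal T)^{-1}h$, then by Eq. (14) the coefficient of $(\kappa/R)^j$ in $\int\psi_\theta\,\nu\,d\theta$ is $-(2/j)\int h\cos j\theta\,d\theta$. The choices $h=\cos j\theta$ show that, modulo constants, the closed linear span of the $\psi_\theta$ contains all polynomials. The choice $h=1$ gives a continuous density $\nu\ge1/2$ with

$$
\int_0^\pi\psi_\theta\,\nu(\theta)\,d\theta=0\quad\text{modulo constants}. \tag{15}
$$

Let $\Sigma$ be the closure of the set of finite sums, modulo constants. Reparametrize $\theta=\theta(s)$, $0\le s\le1$, so that $\nu\,d\theta$ is proportional to $ds$. The path $s\mapsto\psi_{\theta(s)}$ is $C^1$, so the midpoint rule with $n$ nodes has error $o(1/n)$. By Eq. (15),

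$$
\sum_{j=1}^n\psi_{\theta((j-1/2)/n)}\longrightarrow0\quad\text{modulo constants}. \tag{16}
$$

Deleting the term nearest to a given $\theta$ shows that $-\psi_\theta\in\Sigma$. Thus $\Sigma$ is a closed additive group.

For $0<\theta<\pi$ and real $t$, it contains $\lim_nn(\psi_{\theta+t/n}-\psi_\theta)=t\,\partial_\theta\psi_\theta$. By integration it contains all real multiples of $\psi_\theta-\psi_{\theta'}$. Averaging over $\theta'$ with Eq. (15) gives all real multiples of $\psi_\theta$. Hence $\Sigma$ is the closed linear span, which is the whole space. ∎

#### Proof of Theorem 2

(a) Measure variances in units of $\beta^2$. Each block multiplies $w$ by a factor of modulus at least $2$. It also adds an independent noise whose variance is continuous, positive and bounded in $(\theta,\kappa)$.

Begin with $n$ copies of one block. The resulting variance $D_0(\kappa)$ of $w$ is continuous and at least $c\,4^n$, with $c>0$. Continue with any sequence of blocks, of total multiplier $\mu(\kappa)$. Finish with a fixed short interval without a reset, which transfers $w$ to $u$ with a factor $s(\kappa)\ne0$.

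The noise of the $j$-th block of the sequence is equivalent to an extra variance of at most $C4^{-j}$ at the start of the sequence. The final interval likewise contributes a bounded amount. Hence

$$
D=s^2\mu^2\,[D_0+O(1)],
$$

where $O(1)$ is uniform in $\kappa$, in $n$ and in the sequence. First choose $n$ so that this term is negligible relative to $D_0$. Then use Lemma 5 to make $\log(s^2\mu^2D_0)$ close to $\log\varphi^*$ plus a constant. The constant cancels in $\varphi=D/D(0)$.

(b) By Lemma 5, choose blocks for which $\log|\mu|$ is close to $\psi^*+c$ for some constant $c$. The sum in Eq. (16) is nearly constant and at least $n\log2$, so appending its blocks makes $c>0$. A hold of duration $c/d$ removes this constant. With an initial reset, the total propagator is $\mathrm{diag}(0,\mu)$, with $\log|\mu|$ close to $\psi^*$.

Repeat a smooth approximation of this trace periodically. Take for $y$ the periodic solution of $\dot y=bx-dy$, and define $I$ by Eq. (3). Continuity of the spectral radius completes the proof. ∎

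## 4. CONCLUSION AND DISCUSSION

In the mean-field equations of [7], the randomness of the network enters through the clustering coefficient $\mathcal C=\mathrm{tr}A^3/(NZ^2)$ and the second moment of the degrees. For networks in which every site has $Z$ neighbors, with $0<2KZ\le\kappa_1$, we may take

$$
\varphi^*(\kappa)=1\pm\tfrac14\big[(1-\kappa/KZ)^3-1\big]
$$

on $[0,2KZ]$ in Theorem 2(a). The right-hand side of Eq. (7) is then arbitrarily close to $1\pm(\mathcal C/Z-1)/4$, for all $N$. To this accuracy, a loss of clustering raises the synchronization under one input and lowers it under another.

The recovery variable is essential for this. Without it,

$$
D(\kappa)=\int_0^T\exp\Big[2\int_s^TF'(x)\,dt-2\kappa(T-s)\Big]ds
$$

decreases in $\kappa$. Adding a link would then increase $S^0$ for every input.

The bound in (D) is close to the limit of our mechanism. A mode with $K\lambda>a^*\approx0.152$ cannot be amplified by any trace, because the symmetric part of the matrix in Eq. (5) is then negative definite.

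We summarize as follows.

(1) For finite families of connected networks under (D) or (S), and for sufficiently weak noise, bounded inputs approximate every isomorphism-invariant assignment of synchronization ratios. In this range a statement that one network synchronizes better than another must refer to a restricted class of inputs, for either type of coupling.

(2) For diffusive couplings with $K\lambda_N\le\kappa_1$, the weak-noise limit at a fixed input obeys the spectral formula (7). With unrestricted inputs, the functions $\varphi$ in it are dense among the positive continuous functions with $\varphi(0)=1$.

These results do not contradict the calculations of [6,7] for a single spike. Our inputs are specially designed and may be very long, and we give no estimate of $\beta_0$. We control $S$ at one time and for each network separately, rather than its maximum in time or an average over rewirings. The values $K=0.02$ and $Z=10$ used in [7] lie outside (D). Stronger couplings remain open, as do sigmoid couplings with unequal degrees, which have no synchronous solution.

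## APPENDIX A: Proofs of Lemmas 1 and 2

We need the eigenvalues of the matrix in Eq. (5) at two voltages, under either (D) or (S).

At $x=\bar x$ we have $0.0116\le\alpha_\lambda\le0.232$, so $|\alpha_\lambda+d|<2\omega$. The eigenvalues are $r_\lambda\pm i\Omega_\lambda$, with $\Omega_\lambda>0$ and $0.0043\le r_\lambda\le0.115$.

At $x=-0.6$ we have $F'=-1.25$ and $-1.39\le\alpha_\lambda\le-1.17$. The eigenvalues are real, say $-f_\lambda<-s_\lambda<0$. From $s_\lambda+f_\lambda\ge1.173$ and $s_\lambda f_\lambda\le0.0192$ we get $f_\lambda>1.14$ and $s_\lambda<0.017$. Consequently

$$
s_\lambda<5r_\lambda<f_\lambda,\qquad 10r_\lambda<s_\lambda+f_\lambda. \tag{17}
$$

### Proof of Lemma 1

*Step 1: a subspace of maximal rank.* We work in the finite-dimensional Lie group of second-order Taylor expansions (jets) at $0$ of the local diffeomorphisms of $\bigoplus_\Gamma\mathbb R^{2N_\Gamma}$ that fix $0$. Let $Y(x)$ be the linear and quadratic part of the drift in Eq. (4). For a loop $g$ of duration $T$, let $j_t$ be the jet of the flow up to time $t$, and put $j(g)=j_T$. Variation of constants gives

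$$
j_t^{-1}\delta j_t=\int_0^t\mathrm{Ad}(j_s^{-1})\,Y'(x(s))\,\delta x(s)\,ds. \tag{18}
$$

Let $V_g$ be the span of the vectors $\mathrm{Ad}(j_s^{-1})Y'(x(s))$ for $0\le s\le T$. It is the range of Eq. (18) at $t=T$, for smooth $\delta x$ supported in $(0,T)$. If $g$ is followed by $h$, then

$$
V_{hg}=V_g+\mathrm{Ad}(j(g)^{-1})V_h .
$$

Choose $g$ with $\dim V_g$ maximal, and put $V=V_g$. Maximality gives $\mathrm{Ad}(j(g)^{-1})V_h\subset V$ for every loop $h$. The case $h=g$ shows that $\mathrm{Ad}\,j(g)$ preserves $V$. Hence $V_h\subset V$ for all $h$. Applying this to the loop $gh$ shows that every $\mathrm{Ad}\,j(h)$ preserves $V$.

The closed subgroup of jets that preserve $V$ thus contains the jets of all loops. Its Lie algebra contains $V$, and also $Y(\bar x)$, which generates the constant loops. In particular $V$ is a subalgebra. Let $\mathcal H$ be its connected subgroup. Deforming a loop linearly into the constant loop and using Eq. (18), we find

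$$
j_t\in e^{tY(\bar x)}\mathcal H\qquad\text{for all }t. \tag{19}
$$

So every $\mathrm{Ad}\,j_t$ preserves $V$, and therefore $Y'(x)\in V$ for all $-0.7<x<0.5$.

*Step 2: elements of $V$.* The field $Y'(x)$ has only a $u$-component, namely

$$
F''(x)\,u+\tfrac12F'''(x)\,u^2+JG''(x)\,Au+\tfrac12JG'''(x)\,A(u^2),
$$

where the last two terms are absent in case (D). The four analytic functions $F''$, $F'''$, $G''$, $G'''$ are linearly independent. The first two are polynomials of degrees one and zero, while the last two vanish at infinity and have opposite parities about $1/2$. Hence each term belongs to $V$ separately.

In particular $V$ contains $(u^2,0)$ and the whole quadratic part of $Y(\bar x)$. So $V$ is invariant under brackets with the linear part $Y_1$ of $Y(\bar x)$.

Let $E_{ij}$ be the $2\times2$ matrix units. We know that $E_{11}\in V$, and

$$
[E_{11},Y_1]=-\omega(E_{12}+E_{21}),\qquad [E_{11},[E_{11},Y_1]]=\omega(E_{21}-E_{12}).
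$$

Thus $E_{12},E_{21}\in V$, and $V$ is invariant under brackets with $\mathrm{diag}(\alpha_\lambda,-d)$. Such a bracket multiplies $E_{12}$ and $E_{21}$ by $\pm(\alpha_\lambda+d)$. Since $\lambda\mapsto\alpha_\lambda$ is injective, polynomial interpolation gives $\phi(\lambda)E_{12}\in V$ and $\phi(\lambda)E_{21}\in V$ for every function $\phi$ on $\Lambda$. Therefore $\mathfrak{sl}_2(\mathbb R)^\Lambda\subset V$.

*Step 3: exact realization.* If $V_g=V$, then by Eqs. (18) and (19) the map from loops to the coset $j(g)\mathcal H$ is a submersion at $g$. Hence $j(g)\exp Y$ is the jet of a loop for every small $Y\in V$. The choice $Y=c(u^2,0)$ proves (ii).

For (i), lengthen $g$ by a constant piece so that $\Omega_\lambda T\notin\pi\mathbb Z$ for all $\lambda$. Along the segment from the constant loop to $g$, the condition $V_g=V$ holds wherever a certain analytic determinant is nonzero, and this determinant is nonzero at $g$. We may therefore take $g$ arbitrarily close to the constant loop.

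Write its linear part as $M_\lambda=\sigma^0_\lambda\hat M_\lambda$, with $\sigma^0_\lambda>0$ and $\det\hat M_\lambda=1$. Then $|\mathrm{tr}\,\hat M_\lambda|<2$ for all $\lambda$. So $\hat M$ lies in a compact subgroup, and its positive powers come arbitrarily close to the identity.

By Step 2 and the submersion property, there is an open neighborhood $\mathcal U$ of the identity in $SL_2(\mathbb R)^\Lambda$ such that $M\mathcal U$ consists of linear parts of loops. The same then holds for $M^n\mathcal U$. For a suitable $n$, the set $\mathcal U'=\hat M^n\mathcal U$ is again a neighborhood of the identity. The group is connected, so any compact $\mathcal B$ lies in some power $(\mathcal U')^k$. This proves (i), with $\sigma=(\sigma^0)^{nk}$. ∎

### Proof of Lemma 2

The constant loop of duration $5t$ has the linear part $e^{5r_\lambda t}$ times an element of a fixed compact subgroup of $SL_2(\mathbb R)^\Lambda$.

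Consider also the loop that goes to $-0.6$ by a fixed ramp, stays there for a time $t'\ge0$, and returns by a fixed ramp. Its linear part is $R'_\lambda\,\mathrm{diag}(e^{-f_\lambda t'},e^{-s_\lambda t'})\,R_\lambda$, where $R_\lambda$ and $R'_\lambda$ are fixed matrices of positive determinant.

Composing these loops with those of Lemma 1(i), we obtain loops with the linear parts

$$
c_\lambda e^{5r_\lambda t}\,\mathrm{Id}\qquad\text{and}\qquad c'_\lambda\,\mathrm{diag}(e^{-f_\lambda t'},e^{-s_\lambda t'}).
$$

Conjugation by a quarter turn lets us interchange the two diagonal entries on any chosen subset of $\Lambda$. All the corrections come from one compact set, so $c_\lambda,c'_\lambda>0$ do not depend on $t$, $t'$ or the subset.

Given numbers $t_\lambda\in[0,t]$, cut $[0,t]$ at these points into $|\Lambda|+1$ stays, allowing stays of zero length. Interchange the entries of the mode $\lambda$ during the stays before $t_\lambda$. Add the corrected constant loop of duration $5t$. At the two ends, add loops from Lemma 1(i) whose linear parts are positive multiples of $P_\lambda$ and $P'_\lambda$. The total linear part is $P_\lambda\,\mathrm{diag}(\chi_\lambda,\mu_\lambda)\,P'_\lambda$, where

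$$
\mu_\lambda=c''_\lambda\,e^{5r_\lambda t-s_\lambda(t-t_\lambda)-f_\lambda t_\lambda},\qquad
\chi_\lambda\mu_\lambda=(c''_\lambda)^2\,e^{(10r_\lambda-s_\lambda-f_\lambda)t},
$$

and $c''_\lambda>0$ is independent of all the times.

By Eq. (17), for large $t$ we have $\mu_\lambda>1$ at $t_\lambda=0$ and $\mu_\lambda<1$ at $t_\lambda=t$. Choose each $t_\lambda$ so that $\mu_\lambda=1$. Equation (17) then also gives $0<\chi_\lambda<1/2$ for large $t$. ∎

## References

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002).

[3] T. Nishikawa, A. E. Motter, Y.-C. Lai and F. C. Hoppensteadt, Phys. Rev. Lett. **91**, 014101 (2003).

[4] F. M. Atay, T. Bıyıkoğlu and J. Jost, Physica D **224**, 35 (2006).

[5] L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **80**, 2109 (1998).

[6] H. Hasegawa, Phys. Rev. E **70**, 066107 (2004).

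[7] H. Hasegawa, *Synchronizations in small-world networks of spiking neurons: Diffusive versus sigmoid couplings*, Phys. Rev. E **72**, 056139 (2005).

[8] Z. Duan, G. Chen and L. Huang, *Disconnected synchronized regions of complex dynamical networks*, arXiv:0706.2899.

[9] S. Jafari et al., *Periodic systems have new classes of synchronization stability*, arXiv:2409.04193.

[10] A. Agrachev and A. Sarychev, *Control on the manifolds of mappings with a view to the deep learning*, arXiv:2008.12702.

[11] A. Agrachev and C. Letrouit, *Generic controllability of equivariant systems and applications to particle systems and neural networks*, arXiv:2404.08289.

[12] H. J. Sussmann and V. Jurdjevic, J. Differential Equations **12**, 95 (1972); V. Jurdjevic and H. J. Sussmann, ibid. **12**, 313 (1972).

[13] J.-S. Li and N. Khaneja, Phys. Rev. A **73**, 030302(R) (2006).

[14] R. Sato, M. Yamada and H. Kashima, *Random features strengthen graph neural networks*, SDM 2021; R. Abboud, İ. İ. Ceylan, M. Grohe and T. Lukasiewicz, *The surprising power of graph neural networks with random node initialization*, IJCAI 2021.

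[15] J. Korevaar, *Asymptotically neutral distributions of electrons and polynomial approximation*, Ann. of Math. **80**, 403 (1964).
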